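\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\CC}{{\mathbb C}}
\newcommand{\cO}{{\mathcal O}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\dd}{{\mathrm d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Gr}{Gr}

\title{A lower bound matching the size of Kaltofen's\\
division-free baby steps/giant steps construction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The determinant algorithm of \citet{Kal92}, and the adjoint algorithm that
\citet{Vil08} derived from it, obtain the sequence $uA^kv$ of an $n\times n$
matrix $A$ from $O(n^{3/2})$ values that depend on $(A,u)$ and $O(n^{3/2})$
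values that depend on $(A,v)$. With divisions, $O(n)$ values on each side
suffice for a generic matrix. We prove that without divisions, in
characteristic zero and for variable $u$ and $v$, Kaltofen's size is optimal up
to a constant factor. If the first $n$ terms are polynomials in $N_1$
polynomials of $(A,u)$ and $N_2$ polynomials of $(A,v)$, of any degrees, then
$N_1N_2\geq n^3/96$. The bound extends to block projections. When all work on
$(A,u)$ alone and on $(A,v)$ alone is free, the sequence therefore requires
$n^{3/2}/20$ multiplications without divisions, against $2n-1$ with divisions.
The same lower bound holds for $uZ^*(z)v$, where $Z^*(z)$ is the adjoint of
$I-zA$. We deduce that all of $Z^*(z)$ costs $\Omega(n^{7/2})$ for the
division-free programs whose intermediate results scale like matrix entries
under diagonal similarity. The proof differentiates the supposed construction
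along a similarity class, and contradicts the non-vanishing of a Chern number.
\end{abstract}

\section{Introduction}\label{sec:intro}

The division-free determinant algorithm of \citet{Kal92} rests on a baby
steps/giant steps computation of the sequence $h_k=uA^kv$ of \citet{Wie86}.
About $\sqrt n$ vectors $uA^{jr}$ and about $\sqrt n$ vectors $A^iv$ are formed,
and the $h_k$ are their dot products. By differentiating this program,
\citet{Vil08} obtained an explicit algorithm for the adjoint $A^*$ that uses
$\tilde O(n^{7/2})$ ring operations with cubic matrix multiplication.
\citet{KaVi04} had reached a smaller exponent with blocks of vectors, and
\citet{Vil26} has now computed the determinant, and hence $A^*$, at the cost of
matrix multiplication.

Two questions raised by \citet[Sec.\,5 and~6]{Vil08} are not answered by this
progress. One concerns the polynomial adjoint $Z^*(z)$ of the pencil
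$Z(z)=C+z(A-C)$ that serves for avoiding divisions. His algorithm yields the
value $Z^*(1)$, and apparently not the whole of $Z^*(z)$ at the same cost. The
other concerns baby steps/giant steps versions of the factorization of the
inverse given by \citet{Ebe97}. Both lead to the sequence $uA^kv$ for
\emph{variable} $u$ and $v$, since every entry of $Z^*(z)$ corresponds to its own
pair of projections. Here divisions seem to matter. For a generic matrix over a
field, $O(n)$ values attached to $u$ and $O(n)$ values attached to $v$ determine
the sequence, in softly linear time \citep{KaSa23}, and $Z^*(z)$ can be computed
in $\tilde O(n^3)$ operations \citep{JeVi05}. Without divisions, we know of
nothing smaller than Kaltofen's $n^{3/2}$ values.

We prove that nothing smaller exists, up to a constant factor. Over a field of
characteristic zero, suppose that $h_0,\ldots,h_{n-1}$ belong to the algebra
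generated by $N_1$ polynomials in $(A,u)$ and $N_2$ polynomials in $(A,v)$. Then
\begin{equation}\label{eq:intro}
N_1N_2\geq n^3/96 .
\end{equation}
The polynomials may have any degrees, need not be homogeneous, and need not be
easy to compute. Kaltofen's construction, recalled in Section~\ref{sec:bsgs},
has $N_1N_2<2n^3$ for every choice of the number $r\leq n$ of baby steps. Thus
(\ref{eq:intro}) is sharp along the entire trade-off. For projections with $m$
vectors and $\ell$ terms, where $2\leq\ell\leq n/m$, the optimal product is
$\Theta(m^2\ell n^2)$. This covers the block construction of \citet{KaVi04}.

The result is Theorem~\ref{thm:main} in Section~\ref{sec:bound}. It gives a
polynomial gap between straight-line programs with and without divisions, for an
explicit problem with preconditioning. When the work on $(A,u)$ alone and on
$(A,v)$ alone is free, the $n$ terms take $2n-1$ multiplications with divisions,
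and at least $n^{3/2}/20$ without. For bilinear maps with constant coefficients,
\citet{Str73} showed that there is no such gap.

Section~\ref{sec:adjoint} returns to the two questions. We show that a
division-free factorization of $Z^*(z)$ in Eberly's form, whose middle factor
depends on $o(n^2)$ scalars, has outer factors with $\Omega(n^{5/2})$ entries in
total. Baby steps and giant steps attain this size. We also prove that the
adjoint of $I-zA$ requires $\Omega(n^{7/2})$ multiplications in a class of
division-free programs modelled on cubic matrix multiplication. With divisions,
$\tilde O(n^3)$ operations suffice in the same class. We do not prove a
supercubic bound for unrestricted programs. Nor do our bounds apply to a single
fixed pair of projections, which is all that the determinant needs.

We know of no earlier superlinear lower bound for the number of values, or of
multiplications, in this setting. The square root bound of \citet{PaSt73} for
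polynomial evaluation comes from counting parameters. The bounds of
\citet{Abe80} on information transfer come from ranks of derivatives. Such
arguments apply equally to rational functions, so they cannot give more than a
linear bound here. We use instead the topology of a class of similar matrices,
reviewed in Section~\ref{sec:chern}. Topology was used for lower bounds on
branching by \citet{Sma87}. Closer to our subject, \citet{Ber06} used it for
excluding factorizations of the generic adjoint into two square matrices. Our
argument, in Section~\ref{sec:diff}, borrows three ideas. A pigeonhole choice of
how many projections to fix is an algebraic analogue of the conditioning of
\citet{BRS11}. An argument of \citet{Fla62} then confines certain derivatives to
a small subspace. Finally, a product of curvature forms is shown to vanish in
the manner of the theorem of \citet{Bot70} on foliations.

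\medskip\noindent
{\bf Cost model.}
A \emph{preconditioned program} may use at no cost any polynomial in $(A,u)$,
any polynomial in $(A,v)$, and any linear combination of available values with
constant coefficients. Its cost is the number of remaining multiplications. It
has no divisions and no tests. When we allow divisions, the free polynomials may
have coefficients that are rational in $A$. We work over $\CC$. Since an
identity involves finitely many constants, the lower bounds hold over every
field of characteristic zero. In particular they hold for programs with integer
constants that are correct over all commutative rings. The notation $\tilde O$
hides logarithmic factors.

\section{Kaltofen's construction as a factorization}\label{sec:bsgs}

Let $u\in\CC^{m\times n}$ and $v\in\CC^{n\times m}$. Kaltofen's case is $m=1$.
To obtain $\ell$ terms, choose $1\leq r\leq\ell$, let $s=\lceil\ell/r\rceil$,
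and write
\begin{equation}\label{eq:bsgs}
uA^{jr+i}v=(uA^{jr})(A^iv),\qquad 0\leq i<r,\quad 0\leq j<s .
\end{equation}
The left factors have $N_1=smn$ entries and the right factors have $N_2=rmn$
entries, so $N_1N_2<2m^2\ell n^2$.

Divisions remove the factor $\ell$. Let $e_1$ be the first unit vector, and let
$\cK=[e_1,Ae_1,\ldots,A^{n-1}e_1]$, which is invertible for generic $A$. Then
\begin{equation}\label{eq:withdiv}
uA^kv=\sum_{i=0}^{n-1}(uA^{k+i}e_1)\,(\cK^{-1}v)_{i+1},
\end{equation}
where the last subscript selects a row. This uses $m(n+\ell-1)$ values on the
left and $mn$ on the right. For $m=1$ it is the product of an $\ell\times n$
Hankel matrix by a vector. This is a transposed polynomial product, and takes
$n+\ell-1$ multiplications (see \citealp{HQZ04}).

We now describe all division-free constructions in a common form. Let
$M_0,\ldots,M_{\ell-1}$ be $n\times n$ matrices whose entries are polynomials in
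the entries of $A$, and let $W=(\CC^{m\times m})^\ell$. A \emph{factorization of
size $(N_1,N_2,q)$} of the sequence $(uM_kv)_k$ is an identity
\begin{equation}\label{eq:fact}
(uM_kv)_{0\leq k<\ell}=T_{c(A)}(U_Au,\,V_Av).
\end{equation}
Here $U_A:\CC^{m\times n}\to\CC^{N_1}$ and $V_A:\CC^{n\times m}\to\CC^{N_2}$ are
linear maps, and $c(A)\in\CC^q$. All three depend polynomially on $A$. The map
$T_c:\CC^{N_1}\times\CC^{N_2}\to W$ is bilinear, and depends polynomially on
$c$. For $m=1$, (\ref{eq:fact}) is a family of matrix factorizations
\[
M_k=U(A)\;T_k(c(A))\;V(A)
\]
with common outer factors. Some bound on $q$ is needed, since with $q=n^2$ the
middle factor could be $M_k$ itself. In~(\ref{eq:bsgs}) we have $q=0$.

\begin{lem}\label{lem:fact}
Let $x$ be a list of $N_1$ polynomials in $(A,u)$, and $y$ a list of $N_2$
polynomials in $(A,v)$. If the entries of the $uM_kv$ are polynomials in $x$ and
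$y$, then there is a factorization of size $(N_1,N_2,N_1+N_2)$. If they are
computed by a preconditioned program of cost $L$, then there is a factorization
of size $(2L,2L,4L)$.
\end{lem}

\begin{proof}
Write the sequence as $\Phi(x,y)$. Differentiate once in $u$ and once in $v$, at
$u=0$ and $v=0$. Since $x$ does not depend on $v$, nor $y$ on $u$, the chain
rule gives~(\ref{eq:fact}). The maps $U_A$ and $V_A$ are the derivatives of $x$
and $y$, we have $c(A)=(x(A,0),y(A,0))$, and $T_c$ is the mixed second
derivative of $\Phi$ at $c$.

In a program, each of the $2L$ operands is the sum of a polynomial in $(A,u)$, a
polynomial in $(A,v)$, and a constant combination of earlier products. Let $x$
and $y$ list the first and the second summands. Every output is then a
polynomial in $x$ and $y$, plus a polynomial in $(A,u)$, plus a polynomial in
$(A,v)$. The last two terms have zero mixed derivative, so the same argument
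applies.
\end{proof}

\section{Connections on the eigenspaces of a similarity class}\label{sec:chern}

In this section and the next, $n=b\ell$ with $\ell\geq2$. Partition
$\{1,\ldots,n\}$ into sets $I_1,\ldots,I_\ell$ of $b$ consecutive indices. Let
$\Pi_j$ be the diagonal projector on $I_j$, and let $D=\sum_j j\,\Pi_j$. We put
\[
G=\mathrm{GL}_n(\CC),\qquad H=\mathrm{GL}_b(\CC)^\ell\subset G,\qquad
\cO=\{gDg^{-1}:g\in G\}.
\]
The class $\cO$ is a smooth irreducible variety. The map $g\mapsto gDg^{-1}$ is
a principal bundle for the right action of $H$. The eigenspaces
$E_j=\ker(A-jI)$ form vector bundles of rank $b$ on $\cO$.

We shall have to modify $\cO$ in order to extend a rational map. So let
$\pi:\tilde\cO\to\cO$ be any proper birational morphism from a smooth
irreducible variety, and let $\tilde G=\tilde\cO\times_{\cO}G$. A block diagonal
matrix $\eta$ in the Lie algebra of $H$ generates a vertical vector field on
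$\tilde G$. A \emph{connection form of index $j$} is a smooth, complex valued,
$H$-invariant one-form $\theta$ on $\tilde G$ whose value on this field is
$\tr(\Pi_j\eta)$, for every $\eta$.

Such a form defines a connection on the line bundle $\pi^*\det E_j$. By the
Chern--Weil theorem, $\dd\theta$ is the pull-back of a closed two-form on
$\tilde\cO$, whose de~Rham class is a non-zero constant multiple of
$\pi^*c_1(E_j)$ \citep[Appendix~C]{MiSt74}. We need the following consequence,
which is proved in the Appendix.

\begin{prop}\label{prop:chern}
Let $a_j=b^2(\ell-j)$. If $\theta_j$ is a connection form of index $j$ for
$1\leq j\leq\ell$, then
\[
\Omega=(\dd\theta_1)^{a_1}\wedge\cdots\wedge(\dd\theta_\ell)^{a_\ell}
\]
is not identically zero on $\tilde G$.
\end{prop}

This is where the absence of divisions is used. On the open subset of $\cO$
where a Krylov matrix is invertible, the bundles $E_j$ are trivial, and no such
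statement holds.

\section{Differentiating a factorization}\label{sec:diff}

We assume that a factorization of $(uA^kv)_{0\leq k<\ell}$, of size
$(N_1,N_2,q)$, is valid for all $A\in\cO$. For $A=gDg^{-1}$, Lagrange
interpolation expresses $g\Pi_kg^{-1}$ as a constant combination of
$I,A,\ldots,A^{\ell-1}$. We compose $T_c$ with the corresponding linear map of
$W$, and write $T_A$ for the result at $c=c(A)$. This gives
\begin{equation}\label{eq:proj}
T_A(U_Au,V_Av)=(ug\Pi_kg^{-1}v)_{1\leq k\leq\ell}.
\end{equation}
The components of the right side add up to $uv$. Hence $U_A$ and $V_A$ are
injective, and
\begin{equation}\label{eq:trivial}
N_1\geq mn,\qquad N_2\geq mn .
\end{equation}
From~(\ref{eq:proj}) we are going to construct connection forms, most of which
are combinations of the differentials of few functions.

\subsection{Fixing a few right projections}

The first step is linear algebra. A vector of $\CC^{N_1}$ that pairs to zero
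with a few well chosen right projections pairs with all the others into a small
subspace of $W$. We write $\Gr(\mu,W)$ for the Grassmannian of subspaces of
dimension $\mu$.

\begin{lem}\label{lem:fix}
For every integer $p\geq1$ there are integers $t\leq p$ and $\mu\leq N_1/p$,
matrices $v_1,\ldots,v_t\in\CC^{n\times m}$, a dense Zariski open set
$\cO^\circ\subset\cO$, and a morphism $\Lambda:\cO^\circ\to\Gr(\mu,W)$ with the
following property. If $A\in\cO^\circ$ and $x\in\CC^{N_1}$ satisfy
$T_A(x,V_Av_i)=0$ for $1\leq i\leq t$, then $T_A(x,V_Av)\in\Lambda(A)$ for all
$v$.
\end{lem}

\begin{proof}
For $A\in\cO$ and any $v_1,\ldots,v_t$, consider
\[
\cN_t=\{x\in\CC^{N_1}:\ T_A(x,V_Av_i)=0,\ 1\leq i\leq t\}.
\]
Let $\delta_t$ be the minimum of $\dim\cN_t$ over all choices of $A$ and of the
$v_i$. We have $N_1=\delta_0\geq\delta_1\geq\cdots\geq0$. Hence for some
$1\leq t\leq p$, the difference $\mu=\delta_{t-1}-\delta_t$ is at most $N_1/p$.

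The minima $\delta_{t-1}$ and $\delta_t$ are attained on non-empty open subsets
of the irreducible variety $\cO\times(\CC^{n\times m})^t$. We take
$v_1,\ldots,v_t$ from a point of their intersection. We let $\cO^\circ$ be the
set of $A$ for which both minima are attained with these $v_i$. For
$A\in\cO^\circ$ and any $v$, define
\[
\varphi_v:\cN_{t-1}\to W,\qquad \varphi_v(x)=T_A(x,V_Av).
\]
The map $\varphi_{v_t}$ has kernel $\cN_t$ and rank $\mu$. Let $\Lambda(A)$ be
its image. Since all the ranks involved are constant on $\cO^\circ$, this
defines a morphism. By the minimality of $\delta_t$, every $\varphi_v$ has rank
at most $\mu$.

Now let $x\in\cN_t$, and suppose that $\varphi_v(x)\notin\Lambda(A)$. Choose
$x_1,\ldots,x_\mu$ whose images under $\varphi_{v_t}$ form a basis of
$\Lambda(A)$. For small $\epsilon\neq0$, the vectors
$\varphi_{v_t+\epsilon v}(x_i)$ and $\varphi_v(x)$ are linearly independent.
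Since $\varphi_{v_t+\epsilon v}(x)=\epsilon\varphi_v(x)$, the map
$\varphi_{v_t+\epsilon v}$ has rank at least $\mu+1$, a contradiction.
\end{proof}

\subsection{Differentiation along the similarity class}

We fix $p$ and the data of Lemma~\ref{lem:fix}, and pass to the eigenvector
basis. For $g\in G$ and $A=gDg^{-1}$, define linear maps $\hat U$ and $\hat V$,
depending on $g$, by
\[
\hat Uu=U_A(ug^{-1}),\qquad \hat Vv=V_A(gv).
\]
Identity~(\ref{eq:proj}) becomes
\begin{equation}\label{eq:const}
T_A(\hat Uu,\hat Vv)=(u\Pi_kv)_{1\leq k\leq\ell},
\end{equation}
whose right side does not depend on $g$.

Let $R_j$ be the projector of $W$ on its $j$-th component. We denote matrix
units, of the appropriate formats, by $\varepsilon_{\alpha i}$,
$\varepsilon_{i\beta}$ and $\varepsilon_{\alpha\beta}$. Let
$w_{\alpha\beta j}\in W$ have $\varepsilon_{\alpha\beta}$ as its $j$-th
component and zero elsewhere. These vectors form a basis of $W$. We define a
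holomorphic one-form $\gamma$ on $G$, with values in the endomorphisms of $W$.
Its value on a tangent vector $\xi$ is given by
\begin{equation}\label{eq:gamma}
\gamma(\xi)\,w_{\alpha\beta j}=\sum_{i\in I_j}
T_A\bigl(\hat U\varepsilon_{\alpha i},\ \dd\hat V(\xi)\,\varepsilon_{i\beta}\bigr).
\end{equation}

Replacing $g$ by $gh$, for a constant $h\in H$, replaces
$\varepsilon_{\alpha i}$ by $\varepsilon_{\alpha i}h^{-1}$ and
$\varepsilon_{i\beta}$ by $h\varepsilon_{i\beta}$. The sum over $I_j$ is a trace
on a block of $h$, so it does not change. Thus $\gamma$ is $H$-invariant. For
the vertical vector $\xi=g\eta$ we have $\dd\hat V(\xi)v=\hat V(\eta v)$, and
(\ref{eq:const}) gives
\begin{equation}\label{eq:vertical}
\gamma(g\eta)=\sum_{j=1}^{\ell}\tr(\Pi_j\eta)\,R_j .
\end{equation}

Next, consider the regular map on $G$
\[
F(g)=\bigl(c(A);\ V_Av_1,\ldots,V_Av_t;\ g^{-1}v_1,\ldots,g^{-1}v_t\bigr).
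\]
Its number of scalar components is at most
\begin{equation}\label{eq:rho}
\rho=q+p\,(N_2+mn).
\end{equation}
Let $g$ lie over $\cO^\circ$, and let $\xi$ be a tangent vector at $g$ with
$\dd F(\xi)=0$. Since $\dd c(\xi)=0$, the derivative of $T_A$ along $\xi$ is
zero. Differentiating~(\ref{eq:const}) therefore gives, for all $u$ and $v$,
\begin{equation}\label{eq:leibniz}
T_A(\dd\hat U(\xi)u,\ \hat Vv)+T_A(\hat Uu,\ \dd\hat V(\xi)v)=0 .
\end{equation}
Differentiating $\hat V(g^{-1}v_i)=V_Av_i$ gives
$\dd\hat V(\xi)(g^{-1}v_i)=0$. We substitute $v=g^{-1}v_i$
in~(\ref{eq:leibniz}), and find that $x=\dd\hat U(\xi)u$ satisfies
$T_A(x,V_Av_i)=0$ for $1\leq i\leq t$. By Lemma~\ref{lem:fix}, the first term
of~(\ref{eq:leibniz}) lies in $\Lambda(A)$ for all $u$ and $v$. So does the
second term. In view of~(\ref{eq:gamma}), we have shown that over $\cO^\circ$
\begin{equation}\label{eq:confined}
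\dd F(\xi)=0\quad\Longrightarrow\quad\gamma(\xi)\,W\subset\Lambda(A).
\end{equation}

\subsection{Choice of the connections}

The closure of the graph of $\Lambda$ in $\cO\times\Gr(\mu,W)$ is proper over
$\cO$, and it is smooth over $\cO^\circ$. By the theorem of \citet{Hir64}, it has
a proper resolution of singularities that is an isomorphism over its smooth
points. We obtain $\pi:\tilde\cO\to\cO$ as in Section~\ref{sec:chern}, an
isomorphism over $\cO^\circ$, such that $\Lambda$ extends to all of $\tilde\cO$.
We pull $\gamma$ back to $\tilde G$.

Give $W$ its standard Hermitian product, and let $P$ be the orthogonal projector
on $\Lambda$. It is a smooth function on $\tilde\cO$. The functions
$\tau_j=\tr(PR_j)/m^2$ take their values in $[0,1]$, and their sum is $\mu/m^2$.
We call the index $j$ \emph{good} at a point if $\tau_j<1/2$ there. This is an
open condition. At every point,
\begin{equation}\label{eq:bad}
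\#\{j:\ j\text{ is not good}\}\leq\frac{2\mu}{m^2}\leq\frac{2N_1}{p\,m^2}.
\end{equation}

Let $\psi$ be a smooth function equal to $1$ on $(-\infty,1/2]$ and to $0$ on
$[3/4,\infty)$. We put
\[
Q_j=\frac1{m^2}\left(\frac{\psi(\tau_j)}{1-\tau_j}\,(I-P)
+\bigl(1-\psi(\tau_j)\bigr)I\right),
\qquad
\theta_j=\tr(Q_j\,\gamma\,R_j),
\]
where the fraction is zero for $\tau_j\geq3/4$. The function $Q_j$ is smooth on
$\tilde\cO$, and $\tr(Q_jR_j)=1$. The invariance of $\gamma$
and~(\ref{eq:vertical}) then show that $\theta_j$ is a connection form of index
$j$. Wherever $j$ is good, $Q_j$ vanishes on $\Lambda$.

By Proposition~\ref{prop:chern}, the form $\Omega$ is non-zero on a non-empty
open subset of $\tilde G$. The points over $\cO^\circ$ at which $\dd F$ has
maximal rank form a dense open subset, so we may choose such a point $g$ with
$\Omega(g)\neq0$. Let $J$ be the set of good indices at $g$. Near $g$, there are
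$\rho'\leq\rho$ components $F_1,\ldots,F_{\rho'}$ of $F$ whose differentials are
independent and span those of all the components.

For $j\in J$, the form $\theta_j$ is $\CC$-linear on each tangent space. Near
$g$, it vanishes on $\ker\dd F$ by~(\ref{eq:confined}). Hence there are smooth
functions $f_{ji}$ near $g$ such that
\[
\theta_j=\sum_{i=1}^{\rho'}f_{ji}\,\dd F_i,\qquad
\dd\theta_j=\sum_{i=1}^{\rho'}\dd f_{ji}\wedge\dd F_i .
\]
In a product of more than $\rho'$ of these two-forms, every term repeats some
$\dd F_i$, so the product is zero. Since $\Omega(g)\neq0$, we must have
$\sum_{j\in J}a_j\leq\rho$. The numbers $a_j/b^2$ are distinct non-negative
integers, and therefore
\begin{equation}\label{eq:key}
b^2\binom{|J|}{2}\leq q+p\,(N_2+mn).
\end{equation}

\section{The lower bound for Krylov sequences}\label{sec:bound}

It remains to choose $p$. We keep the assumptions of Section~\ref{sec:diff}, add
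that $m\ell\leq n$, and take
\[
p=\left\lfloor\frac{6N_1}{m^2\ell}\right\rfloor+1 .
\]
By~(\ref{eq:bad}), fewer than $\ell/3$ indices are not good, so
$|J|\geq(2\ell+1)/3$. For $\ell\geq3$ this gives
$\binom{|J|}2\geq(2\ell+1)(\ell-1)/9\geq\ell^2/6$. For $\ell=2$ we have $|J|=2$,
and again $\binom{|J|}2\geq\ell^2/6$. The left side of~(\ref{eq:key}) is thus at
least $n^2/6$. On the right side, (\ref{eq:trivial}) gives $N_2+mn\leq2N_2$. It
also gives $N_1\geq m^2\ell$, hence $p\leq7N_1/(m^2\ell)$. We have proved the
following.

\begin{prop}\label{prop:class}
Let $\ell\geq2$ divide $n$, and let $m\ell\leq n$. A factorization of
$(uA^kv)_{0\leq k<\ell}$ of size $(N_1,N_2,q)$ that is valid on the class $\cO$
satisfies
\begin{equation}\label{eq:class}
q+\frac{14\,N_1N_2}{m^2\ell}\geq\frac{n^2}{6}.
\end{equation}
\end{prop}

Note that only one similarity class is involved. Knowing the eigenvalues of $A$
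in advance does not help, even when they are all distinct.

For any $n\geq m\ell$, let $\nu=\ell\lfloor n/\ell\rfloor$. Then $\nu>n/2$ and
$\nu\geq m\ell$. Padding $A$, $u$ and $v$ with zeros turns a factorization for
dimension $n$ into one of the same size for dimension $\nu$. So~(\ref{eq:class})
holds with $\nu$ in place of $n$. For the factorizations of
Lemma~\ref{lem:fact}, (\ref{eq:trivial}) gives
$q=N_1+N_2\leq2N_1N_2/(m^2\ell)$. Hence $16N_1N_2/(m^2\ell)\geq\nu^2/6$. In the
case of a program, $N_1N_2=4L^2$. This establishes our main result.

\begin{thm}\label{thm:main}
Let $A$, $u$ and $v$ be matrices of indeterminates, of formats $n\times n$,
$m\times n$ and $n\times m$, over a field of characteristic zero. Let
$2\leq\ell\leq n/m$ and $\nu=\ell\lfloor n/\ell\rfloor$.
\begin{enumerate}
\item If the entries of $uA^kv$, $0\leq k<\ell$, are polynomials in $N_1$
polynomials of $(A,u)$ and $N_2$ polynomials of $(A,v)$, then
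\[
N_1N_2\geq m^2\ell\,\nu^2/96 .
\]
\item A preconditioned program for these entries uses at least
$m\nu\sqrt\ell/20$ multiplications.
\end{enumerate}
For $m=1$ and $\ell=n$, the two bounds are $n^3/96$ and $n^{3/2}/20$.
\end{thm}

By~(\ref{eq:bsgs}), the first bound is sharp up to a constant factor. For $m=1$
and $\ell=n$, the second one is to be compared with the cost of a
$\sqrt n\times n$ by $n\times\sqrt n$ matrix product. For $k\geq1/2$ and any
$\epsilon>0$, an $N\times N^k$ by $N^k\times N$ product over $\CC$ takes
$O(N^{1+k+1/(4k)+\epsilon})$ operations \citep{Uzn26,ABZ26}. The division-free
exponent therefore lies between $24/16$ and $25/16$. It equals $3/2$ if the
exponent of matrix multiplication is two. With divisions the exponent is one,
by~(\ref{eq:withdiv}).

One may also declare free every multiplication by a polynomial in $A$. This
leads to the rank of the tensor $(I,A,\ldots,A^{n-1})$ over the polynomial ring.
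Suppose that $A^k=\sum_{i=1}^{R}c_{ki}\,x_iy_i$ for $0\leq k<n$, where the
scalars $c_{ki}$, the columns $x_i$ and the rows $y_i$ are polynomial in $A$.
The first $\ell$ identities form a factorization of size $(R,R,\ell R)$, so
$\ell R+14R^2/\ell\geq n^2/24$. We take $\ell=\lfloor n^{2/3}\rfloor$ and
compare with~(\ref{eq:withdiv}).

\begin{cor}\label{cor:rank}
The $n\times n\times n$ tensor $(I,A,\ldots,A^{n-1})$ has rank
$\Omega(n^{4/3})$ over the ring $\CC[a_{1,1},\ldots,a_{n,n}]$, and rank at most
$2n-1$ over its field of fractions.
\end{cor}

\section{Application to the polynomial adjoint without divisions}
\label{sec:adjoint}

We now take $m=1$ and $Z(z)=C+z(A-C)$, with $C$ a constant invertible matrix, as
in Kaltofen's algorithm. With $A'=I-C^{-1}A$ we have $Z(z)=C(I-zA')$ and
$Z^*(z)=(I-zA')^*\,C^*$. An invertible affine change of $A$ and an invertible
linear change of $v$ thus reduce the study of $uZ^*(z)v$ to the pencil $I-zA$.
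For this pencil,
\begin{equation}\label{eq:adj}
(I-zA)^*=\chi(z)\sum_{k=0}^{n-1}z^kA^k \bmod z^n,
\qquad \chi(z)=\det(I-zA).
\end{equation}

\subsection{Factorizations in Eberly's form}

Let $\tilde\cK$ and $\cK$ be invertible left and right Krylov matrices of $A$.
The formula of \citet{Ebe97} for $A^{-1}$ extends to the pencil as
\[
(I-zA)^*=\cK\cdot\chi(z)\,\bigl(\tilde\cK\cK-z\,\tilde\cK A\cK\bigr)^{-1}
\cdot\tilde\cK .
\]
The outer factors are square, and do not depend on $z$. The middle factor is a
rational function of the $2n$ scalars that define two Hankel matrices.
Combining~(\ref{eq:bsgs}) and~(\ref{eq:adj}) gives a division-free counterpart
of size $(sn,rn,n)$, with $rs<2n$. Its $n$ scalars are the non-constant
coefficients of $\chi$.

Conversely, take $\ell=n$. On the class $\cO$, the polynomial
$\chi(z)=\prod_j(1-jz)$ does not depend on $A$, and it is invertible modulo
$z^n$. By~(\ref{eq:adj}), the matrices $A^k$, $k<n$, are then constant
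combinations of the coefficients of the adjoint. Hence
Proposition~\ref{prop:class} applies to every factorization of these
coefficients. With Lemma~\ref{lem:fact}, and the computation that precedes
Theorem~\ref{thm:main}, we obtain the following.

\begin{thm}\label{thm:adj}
Let $n\geq2$, in characteristic zero. Let $Z(z)$ be $I-zA$, or $C+z(A-C)$ with
$C$ constant and invertible. Suppose that
\[
Z^*(z)=U(A)\;T(z,c(A))\;V(A),
\]
where $U$ is $n\times N_1$, $V$ is $N_2\times n$, $c$ has $q$ components, and
all entries are polynomials. Then $q+14N_1N_2/n\geq n^2/6$. In particular,
$q\leq n^2/12$ implies $N_1N_2\geq n^3/168$. Moreover, a preconditioned program
for the coefficients of $uZ^*(z)v$ uses at least $n^{3/2}/20$ multiplications.
\end{thm}

\subsection{Computing all the entries}

Consider an ordinary straight-line program with inputs $a_{i,j}$ and arbitrary
constants. We say that a value $w$ has \emph{type} $(i,j)$ if
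\[
w(\Delta A\Delta^{-1})=(\Delta_{i,i}/\Delta_{j,j})\,w(A)
\]
for all invertible diagonal matrices $\Delta$. The case $i=j$ describes the
invariant values. We call the program \emph{entrywise} if each of its
intermediate results has a type.

Cubic matrix products, sums, traces, and passage to principal submatrices all
preserve this property. So do arbitrary computations on invariant values, and
fast polynomial arithmetic in $z$ on the entries. For instance, the algorithm of
\citet{Ber84} with cubic products is entrywise. Together with~(\ref{eq:adj}), it
gives $(I-zA)^*$ in $O(n^4)$ operations. Fast matrix multiplication across
entries is not entrywise. Neither is the algorithm of \citet{Vil08}, which adds
the constant entries of $C$ to those of $A$.

With divisions, an entrywise program computes $(I-zA)^*$ in $\tilde O(n^3)$
operations for generic $A$. Indeed, the $i$-th entry of $A^ke_1$ has type
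$(i,1)$. Gaussian elimination on $\cK$ produces only values with a type, and the
$j$-th column of $\cK^{-1}$ has type $(1,j)$. The vector $\cK^{-1}A^ne_1$ gives
$\chi$. By~(\ref{eq:withdiv}) and~(\ref{eq:adj}), each entry of the adjoint then
takes two polynomial products.

Now take a division-free entrywise program for $(I-zA)^*$, and fix $i\neq j$.
Order the indices with $i$ first and $j$ last, and specialize
\[
A=\begin{bmatrix}0&u&0\\0&A'&v\\0&0&0\end{bmatrix},
\]
with $A'$ of dimension $n-2$. The entry $(i,j)$ of the adjoint becomes
$z^2\,u(I-zA')^*v$. Scaling the index $i$ only scales $u$, and scaling the index
$j$ only scales $v$. So a polynomial of type $(i',j')$ can depend on $u$ only if
$i'=i$, and on $v$ only if $j'=j$. All values that are not of type $(i,j)$ thus
become polynomials in $(A',u)$ or in $(A',v)$, and are free for a preconditioned
program.

Before the specialization, a sum of two non-zero values with different scaling
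factors has no type. By induction, every value of type $(i,j)$ is therefore a
constant combination of $a_{i,j}$ and of non-zero products of type $(i,j)$
computed so far. After the specialization, these products form a preconditioned
program for $u(I-zA')^*v$. By Theorem~\ref{thm:adj}, there are at least
$(n-2)^{3/2}/20$ of them. A non-zero product is counted for at most one pair
$i\neq j$, and we may sum over the pairs.

\begin{thm}\label{thm:entrywise}
For $n\geq4$, in characteristic zero, every division-free entrywise program for
the coefficients of $(I-zA)^*$ uses at least $n(n-1)(n-2)^{3/2}/20$
multiplications.
\end{thm}

\section{Concluding remarks}

For variable projections in characteristic zero, the size of Kaltofen's
construction cannot be reduced by more than a constant factor without divisions.
The obstruction is already present for matrices with known and distinct
eigenvalues, and comes from the way their eigenvectors vary.

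Several gaps remain. Our proof does not treat programs that are valid only in a
fixed positive characteristic. The bound $n^{4/3}$ of Corollary~\ref{cor:rank}
may not be sharp. For division-free entrywise programs, the cost of the
polynomial adjoint lies between $n^{7/2}$ and $n^4$. For unrestricted
division-free programs over $\CC$, applying~(\ref{eq:bsgs}) to all entries at
once is an $n^{3/2}\times n$ by $n\times n^{3/2}$ product. The rectangular bound
quoted in Section~\ref{sec:bound} then gives $O(n^{49/16+\epsilon})$ operations.
Whether $\tilde O(n^3)$ is possible is open. Theorem~\ref{thm:adj} shows that it
cannot come from a factorization of size $\tilde O(n)$, as it does over a field.

\section*{Appendix: a non-zero Chern number}

We prove Proposition~\ref{prop:chern}. Let
$\kappa=\prod_jc_1(E_j)^{a_j}\in H^*(\cO,\CC)$.

The matrices $gDg^{-1}$ with $g$ unitary form a compact submanifold
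$\mathcal F$ of $\cO$. Their eigenspaces are orthogonal. The subspaces
$S_j=E_1\oplus\cdots\oplus E_j$ therefore identify $\mathcal F$ with the
manifold of flags $0=S_0\subset S_1\subset\cdots\subset S_\ell=\CC^n$ with
$\dim S_j=jb$. As a smooth complex bundle on $\mathcal F$, $E_j$ is isomorphic
to $S_j/S_{j-1}$.

Choosing $S_1,S_2,\ldots$ in turn presents $\mathcal F$ as a tower of Grassmann
bundles. The fibre at step $j$ is $\Gr(b,\CC^n/S_{j-1})$, of complex dimension
$b(n-jb)=a_j$. On this fibre, $S_j/S_{j-1}$ is the tautological bundle, whose
determinant is dual to the Pl\"ucker line bundle. The integral of
$c_1(E_j)^{a_j}$ over the fibre is thus, up to sign, the degree of the
Grassmannian. The classes $c_1(E_i)$ with $i<j$ come from the base. Integrating
over the fibres for $j=\ell,\ldots,1$ gives
\[
\int_{\mathcal F}\kappa=\pm\prod_{j=1}^{\ell}
\deg\Gr\bigl(b,\CC^{\,n-(j-1)b}\bigr)\neq0 .
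\]
Hence $\kappa\neq0$.

Represent $\kappa$ by a closed form. By Poincar\'e duality on the oriented
manifold $\cO$ \citep[\S5]{BoTu82}, there is a closed form $\sigma$ with compact
support such that $\int_\cO\kappa\wedge\sigma\neq0$. Since $\pi$ is proper,
$\pi^*\sigma$ has compact support. Since $\pi$ is an isomorphism outside sets of
measure zero,
\[
\int_{\tilde\cO}\pi^*\kappa\wedge\pi^*\sigma=\int_\cO\kappa\wedge\sigma\neq0 .
\]
So the class $\pi^*\kappa$ is non-zero.

By the Chern--Weil theorem, $\Omega$ is the pull-back of a form on $\tilde\cO$
that represents a non-zero multiple of $\pi^*\kappa$. That form is not
identically zero. As $\tilde G\to\tilde\cO$ is a surjective submersion, neither
is $\Omega$. \qed

\end{document}
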